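\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\kM}{\kappa^{\mathrm{M}}}

\title{Logarithmic Sobolev Inequalities by Multi-step Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Glauber dynamics of $N$ finite spins with summable interactions and no hard constraints, under Paulin's condition that the coarse Ricci curvature of $O(N)$ steps is at least a positive constant. We show that this condition implies a logarithmic Sobolev inequality. The constant is independent of $N$ if the interaction graph has bounded degree and the curvature bound is achieved by some Markovian coupling. It is also independent of $N$ for monotone two-spin systems of any degree whose third-order interactions are summable. With no restriction on the coupling or the degree, the constant is $O(\log N)$. We assume nothing about the sign of the one-step curvature, the volume growth of the graph, or the mixing of the systems obtained by fixing some spins. Applications include subcritical ferromagnetic exponential random graphs, and Ising ferromagnets on arbitrary regular graphs of large degree when the mean-field equation has a unique, stable solution.
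\end{abstract}

\section{Introduction}
For a Markov kernel $P$ on a metric space $(\Omega,d)$, Paulin \cite{Pau} studied the multi-step coarse Ricci curvature
\[\kappa_k=1-\sup_{x\ne y}\frac{W_1(P^k_x,P^k_y)}{d(x,y)},\]
which is the curvature of $P^k$ in the sense of Ollivier \cite{Oll}. The condition $\kappa_k>0$ allows two copies of the chain to move apart before they come together. Paulin showed that it still gives a spectral gap for reversible chains, and concentration for Lipschitz functions.

On a manifold, positive Ricci curvature also gives a logarithmic Sobolev inequality. For Markov chains, Peres and Tetali conjectured a modified inequality of this kind (see \cite{ELL}). M\"unch \cite{Mun} showed that it fails in general, even for $k=1$. Here we ask the question for spin systems, one of the main examples of \cite{Pau}. Suppose that the Glauber dynamics on $N$ spins has $\kappa_k\ge\kappa>0$ in the Hamming distance, for some $k=O(N)$. Normalise the log-Sobolev constant $\CLS$ so that it is of order one for independent spins. The spectral gap then gives only $\CLS=O(N)$.

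We prove three results for systems with summable interactions and no hard constraints.
\begin{enumerate}
\item If the interaction graph has bounded degree and the bound on $\kappa_k$ comes from a Markovian coupling, then $\CLS=O(1)$. The coupling need not be local. This covers every bound obtained by iterating the recursion of \cite[Proposition 3.2]{Pau}.
\item For monotone two-spin systems with summable third-order interactions, $\CLS=O(1)$ with no restriction on the degree or the coupling.
\item In all cases, $\CLS=O(\log N)$.
\end{enumerate}
We have not been able to remove the logarithm in the third result, and we do not know whether it is necessary.

The difficulty is that curvature concerns the dynamics itself, whereas entropy is governed by its exponential tilts. A tilt may change every transition rate slightly, in a way that depends on the whole configuration. The tilted process is then almost singular to the original one, so a coupling that works well on average need not work after tilting. For the first result, we run an untilted pair alongside the tilted one and copy its moves inside a suitably chosen ball. For the third, we split the entropy into scales, and undo a long stretch of the dynamics by a short stretch of a tilted dynamics.

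The paper is organised as follows. Section \ref{SecPre} contains the definitions, and Section \ref{SecRes} states the results. Section \ref{SecApp} applies them to Ising models and exponential random graphs. The main theorems are proved in Section \ref{SecProofs}.

We close with a discussion of earlier work. Most criteria for $\CLS=O(1)$ require, or imply, rapid mixing under every \emph{pinning}, that is, after fixing any set of spins to any values. This is the case for complete analyticity \cite{SZ} and for Dobrushin-type conditions \cite{Mar}. The closest results are those of Blanca et al.\ \cite{BCC} and Liu \cite{Liu}. They deduce entropy inequalities for bounded-degree systems from contractive couplings for all the pinned systems. Unlike us, they allow hard constraints. However, multi-step curvature is not inherited by pinnings, and Section \ref{SecIsing} gives an example where our results apply although a pinned system mixes exponentially slowly.

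Caputo, M\"unch and Salez \cite{CMS} prove entropy contraction from Ricci curvature together with non-negative sectional curvature. By \cite[Theorem 2]{CS}, it suffices that the $W_1$-Lipschitz constant of a kernel times the $W_\infty$-Lipschitz constant of its adjoint be less than one. We make no assumption on the second factor.

We borrow from \cite{CMS} the idea of proving an entropy inequality by contracting a Lipschitz constant. Lemma \ref{lemreg} is a dimension-free variant, for spin systems, of the regularity principle of Salez and Youssef \cite{SY}. We also use the Donsker--Varadhan inequality \cite{DV}, Fleming's control interpretation of the logarithmic transformation \cite{Fle}, and an estimate of the ``sweeping out'' type \cite{SZ}. The versions that we need are proved below.

\section{Preliminaries}\label{SecPre}
\subsection{Spin systems}
Let $\Lambda$ be a set of $q\ge2$ spins, let $N\ge4$, and give $\Omega=\Lambda^N$ the Hamming distance $d$. We write $x\sim y$ if $d(x,y)=1$, and $\Lip F$ for the Lipschitz constant of $F$. Let $\pi=e^H$ be a positive probability measure on $\Omega$. For distinct sites $i,j,\ldots$, let $\|\nabla_i\nabla_j\cdots H\|$ be the largest absolute value of a mixed difference of $H$ in these coordinates. Set $a_{ij}=\|\nabla_i\nabla_jH\|$ and $a_{ii}=0$. The following assumption is in force throughout.

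\begin{assumption}[Summable interactions]\label{ass}
There is $b>0$ such that $\|\nabla_iH\|\le b$ and $\sum_ja_{ij}\le b$ for every $i$.
\end{assumption}

The \emph{interaction graph} joins $i$ and $j$ when $a_{ij}>0$. Its maximum degree is denoted by $\Delta$. Let $p_j(s|x)$ be the conditional probability of the spin $s$ at $j$, given the other spins of $x$. Then $p_j(s|x)\ge e^{-b}/q$, and changing $x_i$ changes $p_j(s|x)$ by a factor of at most $e^{a_{ij}}$. With $A_{ij}=e^ba_{ij}$, it follows that
\begin{equation}\label{eqA}
\sum_s|p_j(s|x)-p_j(s|y)|\le\sum_iA_{ij}\II[x_i\ne y_i].
\end{equation}
Let $K=be^b+2$. The matrix $A$ is symmetric, with row sums at most $K-2$.

Let $E_j$ be the conditional expectation given all the spins other than $j$. The \emph{Glauber dynamics} is the reversible kernel $P=N^{-1}\sum_jE_j$. Its continuous-time version is $S_t=e^{tL}$, where $L=N(P-I)$. A \emph{move} is a pair $m=(j,s)$, and $x^m$ is obtained from $x$ by setting $x_j=s$. We write
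\[\nabla_mF(x)=F(x^m)-F(x),\qquad c_m(x)=p_j(s|x)\II[s\ne x_j].\]
Then $LF=\sum_mc_m\nabla_mF$, and by \eqref{eqA},
\begin{equation}\label{eqK}
\sum_m|c_m(x)-c_m(y)|\le K\,d(x,y).
\end{equation}

\subsection{Ricci curvature}
The curvature $\kappa_k$ always refers to $P$ and $d$. By Kantorovich duality, $1-\kappa_k$ is the best constant in $\Lip(P^kF)\le(1-\kappa_k)\Lip F$.

\begin{definition}[Markovian multi-step curvature]
Let $\rho_0=d$ and $\rho_{k+1}(x,y)=\min\E\rho_k(X,Y)$, where the minimum is over all couplings $(X,Y)$ of $P_x$ and $P_y$. We set
\[\kM_k=1-\max_{x\ne y}\rho_k(x,y)/d(x,y).\]
\end{definition}

Thus $\rho_k(x,y)$ is the least expected distance after $k$ steps, when the chains are coupled one step at a time. The coupling may depend on the time and on both configurations, and may update different sites in the two copies. We have $\kM_k\le\kappa_k$, and $\kM_k$ is the best lower bound obtainable by iterating \cite[Proposition 3.2]{Pau}.

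\subsection{The log-Sobolev constant}
For a measure $\mu$, we write $\mu(F)$ for the integral of $F$. Let
\[\Ent f=\pi(f\log f)-\pi(f)\log\pi(f),\qquad
\cE(\psi)=-\pi(\psi L\psi)=\frac12\,\pi\Big(\sum_mc_m(\nabla_m\psi)^2\Big).\]
The \emph{log-Sobolev constant} $\CLS$ is the least number such that $\Ent(\psi^2)\le\CLS\,\cE(\psi)$ for all $\psi:\Omega\to\R$.

\section{Results}\label{SecRes}
In this section, $\tau>0$ and $0<\kappa<1$ are fixed, and Assumption \ref{ass} holds.

\subsection{Dimension-free bounds}
\begin{thm}[Markovian couplings]\label{thmMarkov}
Suppose that $\kM_k\ge\kappa$ for some $1\le k\le\tau N$. Then $\CLS\le C(q,b,\Delta,\tau,\kappa)$.
\end{thm}

\begin{remark}
Suppose that $P$ has one-step curvature at least $c/N$ in some metric $\rho$ with $d\le\rho\le Bd$. Then $\kM_k\ge1/2$ for $k\ge N\log(2B)/c$. So for positive measures on graphs of bounded degree, a contractive coupling for the Glauber dynamics of $\pi$ alone gives $\CLS=O(1)$. No other property of $\rho$ is needed.
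\end{remark}

For $\Lambda=\{0,1\}$, we call $\pi$ \emph{monotone} if each $p_j(1|x)$ is non-decreasing in $x$.

\begin{thm}[Monotone systems]\label{thmMono}
Suppose that $\Lambda=\{0,1\}$, that $\pi$ is monotone, and that
\begin{equation}\label{eqthird}
\sum_{j,v}\|\nabla_i\nabla_j\nabla_vH\|\le b\quad\text{for every }i,
\end{equation}
where the sum is over distinct $j,v\ne i$. If $\kappa_k\ge\kappa$ for some $1\le k\le\tau N$, then $\CLS\le C(b,\tau,\kappa)$.
\end{thm}

\subsection{Arbitrary couplings}
\begin{thm}[General bound]\label{thmGen}
Suppose that $\kappa_k\ge\kappa$ for some $1\le k\le\tau N$. Then $\CLS\le C(q,b,\tau,\kappa)\log N$.
\end{thm}

\begin{remark}\label{remcont}
In Theorems \ref{thmMono} and \ref{thmGen}, the condition on $\kappa_k$ can be replaced by $\Lip(S_\tau F)\le(1-\kappa)\Lip F$ for all $F$ (see Lemma \ref{lemcont}). In all three theorems, the constants given by our proofs grow at least exponentially in $\tau$. The results are therefore not informative at a critical point.
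\end{remark}

\subsection{Concentration bounds}
Under our assumptions, the bounds of \cite{Pau} give Gaussian tails with a variance factor of order $N(\Lip F)^2$. A log-Sobolev inequality replaces this by the squared length of the gradient.

\begin{proposition}[Concentration]
Let $v=\max_x\sum_mc_m(x)(F(x)-F(x^m))_+^2$. Then for $t\ge0$,
\[\pi\big(F\ge\pi(F)+t\big)\le\exp\big(-t^2/(\CLS\,v)\big).\]
If $\Lambda=\{0,1\}$ and $F$ is convex and $1$-Lipschitz on Euclidean $\R^N$, then $v\le1$.
\end{proposition}
\begin{proof}
By reversibility, $\cE(e^{\lambda F/2})\le\lambda^2v\,\pi(e^{\lambda F})/4$ for $\lambda\ge0$. The Herbst argument \cite[Section 5.1]{Led} gives $\log\pi(e^{\lambda(F-\pi(F))})\le\CLS v\lambda^2/4$, and Markov's inequality gives the tail bound. For convex $F$, bound $(F(x)-F(x^m))_+$ by the absolute value of a coordinate of a subgradient at $x$.
\end{proof}

\section{Applications}\label{SecApp}
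We first verify the curvature condition for a class of ferromagnets, and then specialise to two models. The one-step curvature of these models can be negative.

\subsection{Ferromagnets with many weak interactions}
Let $\Lambda=\{0,1\}$, and let $H(x)=\sum_{|S|\le r}\beta_S\prod_{i\in S}x_i$, where $\beta_S\ge0$ for $|S|\ge2$. We regard $H$ as a polynomial, so that $p_j(1|x)=\varsigma(\partial_jH(x))$ with $\varsigma(z)=1/(1+e^{-z})$. Let $\eta=\max a_{ij}$.

Let $\Psi$ be a polynomial of degree less than $r$, whose non-constant terms have non-negative coefficients. We call $\Psi$ \emph{subcritical} if $\varsigma(\Psi(p))=p$ has exactly one solution $p_*$ in $[0,1]$, and $(\varsigma\circ\Psi)'(p_*)<1$.

\begin{proposition}\label{propMF}
Let $\Psi$ be subcritical. There are $\eta_0>0$ and $C<\infty$, depending only on $\Psi$ and $r$, with the following property. Suppose that for every $j$, the coefficients of $p\mapsto\partial_jH(p,\ldots,p)$ are within $\eta_0$ of those of $\Psi$, and that $\eta\log(\Delta+2)\le\eta_0$. Then $\CLS\le C$.
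\end{proposition}

\begin{proof}
The argument is a local version of the burn-in method of \cite{BBS}. The system is monotone. The sums in Assumption \ref{ass} and in \eqref{eqthird} are the first two derivatives of $\partial_iH(p,\ldots,p)$ at $p=1$. Hence both conditions hold with $b=b(\Psi,r)$ if $\eta_0\le1$. By Remark \ref{remcont}, it suffices to find $T$ with $\Lip(S_TF)\le\frac12\Lip F$.

For $\epsilon>0$, let $p_\pm(t)$ solve $p_\pm'=-p_\pm+\varsigma(\Psi(p_\pm)\pm\epsilon)$, with $p_+(0)=1$ and $p_-(0)=0$. Each converges to a zero of the right-hand side, and these zeros tend to $p_*$ as $\epsilon\to0$. So we can fix $\epsilon,t_1,c_0>0$ such that for $t\ge t_1$,
\begin{equation}\label{eqc0}
(\Psi'(p_+)+\epsilon)\cdot\max\{\varsigma'(z):\Psi(p_-)-\epsilon\le z\le\Psi(p_+)+\epsilon\}\le1-c_0.
\end{equation}

Give each site a rate one Poisson clock with independent uniform marks. When the clock at $j$ rings, the spin becomes $1$ if the mark is below $p_j(1|\cdot)$, and $0$ otherwise. Let $X_t\le Y_t$ be two such chains, started from configurations differing only at $i_0$. Let $D_t$ be their set of disagreements. By \eqref{eqA},
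\begin{equation}\label{eqspread}
\PP(i\in D_t)\le(e^{tA})_{i_0i}.
\end{equation}
Define $X^\pm_t$ with the same clocks and marks, using the thresholds $\varsigma(\Psi(p_\pm(t))\pm\epsilon)$ and starting from all ones and all zeros. The coordinates of $X_t^\pm$ are independent, with mean $p_\pm(t)$. Call $j$ \emph{good} at time $t$ if
\[\partial_jH(X^+)\le\Psi(p_+)+\epsilon,\quad\partial_jH(X^-)\ge\Psi(p_-)-\epsilon,\quad\sum_i\partial_i\partial_jH(X^+)\le\Psi'(p_+)+\epsilon,\]
and in addition $X_j^-\le X_j\le Y_j\le X_j^+$.

For small $\eta_0$, the three displayed inequalities hold in expectation with a margin of $\epsilon/2$. Changing the spin at $v$ changes their left-hand sides by at most $ra_{vj}$, and $\sum_va_{vj}^2\le b\eta$. By McDiarmid's inequality, each fails with probability at most $e^{-c/\eta}$, where $c=c(\epsilon,r,b)>0$. Monotonicity and \eqref{eqA} give
\[\frac{d}{dt}\PP(Y_j>X_j^+)\le e^{-c/\eta}+\sum_iA_{ij}\PP(Y_i>X_i^+),\]
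and similarly for $X^-$. So at any time $t\le T$, a given site is not good with probability at most $C_Te^{-c/\eta}$, where $C_T=3+2Te^{KT}$.

We have $\frac{d}{dt}\E|D_t|=-\E|D_t|+\E\sum_j(p_j(1|Y_t)-p_j(1|X_t))$. Pass from $X_t$ to $Y_t$ one site at a time. Each $i\in D_t$ contributes at most $K$ to the last sum. If $t\ge t_1$ and all the sites within graph distance two of $i$ are good, it contributes at most $1-c_0$, by \eqref{eqc0}. Use a union bound for the sites within distance $R$ of $i_0$, and \eqref{eqspread} for the others. This gives
\[\E|D_T|\le e^{Kt_1-c_0(T-t_1)}+KT\Big(C_T(\Delta+1)^{R+2}e^{-c/\eta}+\sum_{n>R}\frac{(KT)^n}{n!}\Big).\]
Choosing first $T$, then $R$, and then $\eta_0$ makes the right-hand side at most $1/2$.
\end{proof}

\subsection{Ising models in an external field}\label{SecIsing}
On a $\Delta$-regular graph, consider the measure on $\omega\in\{-1,1\}^N$ proportional to
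\[\exp\Big(\frac{\beta}{\Delta}\sum_{\{i,j\}\text{ edge}}\omega_i\omega_j+h\sum_i\omega_i\Big),\qquad\beta>0.\]
Here $\Psi(p)=2\beta(2p-1)+2h$ and $\eta=4\beta/\Delta$. Suppose that $z=\tanh(\beta z+h)$ has a unique solution, at which the right-hand side has derivative less than one. Then Proposition \ref{propMF} gives $\CLS\le C(\beta,h)$ on every regular graph of degree $\Delta\ge\Delta_0(\beta,h)$, whatever its size and geometry.

For $\beta>1$, let $z_0=\sqrt{1-1/\beta}$. The condition then holds when $h>h_0=\beta z_0-\operatorname{artanh}z_0$. We have $h_0<\beta-1$, because $\beta z_0-(\beta-1)=z_0/(1+z_0)$. Take $h_0<h<\beta-1$ on the complete graph, and pin a fraction $h/\beta$ of the spins to $-1$. The other spins form a Curie--Weiss model with field $O(1/N)$ and inverse temperature $\beta-h+O(1/N)$, which mixes exponentially slowly. So the bound on $\CLS$ cannot follow from a criterion that implies rapid mixing under all pinnings.

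\subsection{Exponential random graphs}
Let the sites be the $N=\binom n2$ edges of the complete graph. Fix graphs $G_l=(V_l,E_l)$, $1\le l\le l_0$, without isolated vertices, where $G_1$ is a single edge. Let $N_l(x)$ be the number of injective homomorphisms from $G_l$ to $x$. Up to normalisation, let
\[H(x)=\sum_l\beta_l\,n^{2-|V_l|}N_l(x),\qquad\beta_l\ge0\text{ for }l\ge2.\]
Then $\partial_jH(p,\ldots,p)$ converges to $\Psi(p)=\sum_l2\beta_l|E_l|p^{|E_l|-1}$. Two distinct edges span at least three vertices, so $\eta=O(1/n)$. By Proposition \ref{propMF}, $\CLS$ is bounded in $n$ whenever $\Psi$ is subcritical.

This is the whole high-temperature regime of Bhamidi, Bresler and Sly \cite{BBS}. In this regime, Ganguly and Nam \cite{GN} proved a Poincar\'e inequality and concentration for Lipschitz functions. Sambale and Sinulis \cite{SS} proved a log-Sobolev inequality under a more restrictive condition of Dobrushin type.

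\section{Proofs of the log-Sobolev inequalities}\label{SecProofs}
We first pass to continuous time, and reduce the inequality to densities with a Lipschitz logarithm. We then study the nonlinear semigroup
\[\Phi_tg=\log S_te^g,\]
and use it to prove the three theorems. Constants depend only on the parameters listed in the theorem being proved, and $C$ may change from line to line.

\subsection{Passing to continuous time}
Let $M=e^{(K+4)\tau+1}$ and $\gamma=\kappa/(2\tau)$. From now on, $T$ is fixed by $Me^{-\gamma T}=1/8$.

\begin{lemma}\label{lemcont}
Suppose that $\kappa_k\ge\kappa$ for some $1\le k\le\tau N$, or that the condition of Remark \ref{remcont} holds. Then
\begin{equation}\label{eqdecay}
\Lip(S_tF)\le Me^{-\gamma t}\Lip F\quad\text{and}\quad\Var_\pi F\le\gamma^{-1}\cE(F).
\end{equation}
Suppose that $\kM_k\ge\kappa$ for such a $k$, and let $x\sim y$. Then there is a finite-state Markov jump process carrying a pair $(\bar X_t,\bar Y_t)$ started at $(x,y)$, with
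\begin{equation}\label{eqref}
\E d(\bar X_t,\bar Y_t)\le Me^{-\gamma t}.
\end{equation}
Each component makes at most one move at a time. In every state of the process, the components make the move $m$ at the rates $c_m(\bar X)$ and $c_m(\bar Y)$ respectively.
\end{lemma}

\begin{proof}
Updating the same site in both copies gives $1-\kappa_1\le1+K/N$. By submultiplicativity, $1-\kappa_n\le Me^{-sn}$, where $s=\kappa/(\tau N)\le1$. Average over a Poisson variable $n$ of mean $Nt$, and use $1-e^{-s}\ge s/2$. This proves the first bound in \eqref{eqdecay}. Under the condition of Remark \ref{remcont}, it follows instead from $\Lip(S_tF)\le e^{Kt}\Lip F$ and submultiplicativity. Applying it to the eigenfunctions of $L$ gives the second bound.

For the last part, repeat an optimal $k$-step Markovian coupling, recording the number of steps modulo $k$ in the state. Let $d_n$ be the expected distance after $n$ steps, so that $d_{lk}\le(1-\kappa)^l$. Under any coupling, a given disagreement disappears in one step with probability at most $2/N$. Hence $d_n\le(1-2/N)^{-1}d_{n+1}\le e^{4/N}d_{n+1}$. Comparing $n$ with the next multiple of $k$ gives $d_n\le e^{4\tau}e^{-sn}$. Now take the steps at rate $N$.
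\end{proof}

\subsection{Reduction to regular densities}
Let $R_0=2qe^{b/2}(1+b)+3b$. Call $f>0$ a \emph{regular density} if $\pi(f)=1$ and $\Lip(\log f)\le R_0$.

\begin{lemma}\label{lemreg}
Suppose that $C_1\ge2$, and that $\Ent f\le C_1\cE(\sqrt f)$ for all regular densities $f$. Then $\CLS\le qe^{2b}C_1$.
\end{lemma}

\begin{proof}
We use the form
\[\widetilde\cE(\psi)=\frac12\sum_{x}\sum_{y\sim x}\sqrt{\pi(x)\pi(y)}\,(\psi(x)-\psi(y))^2,\]
which satisfies $e^{-b/2}\cE\le\widetilde\cE\le qe^{3b/2}\cE$. Let $\alpha=e^{-b/2}/C_1\le1/2$. Let $\psi$ maximise $\alpha\Ent(\psi^2)-\widetilde\cE(\psi)$ subject to $\psi\ge0$ and $\pi(\psi^2)=1$. If $\psi^2$ is regular, then the maximum is at most zero, and the lemma follows.

First, $\psi>0$. Otherwise, $\psi$ vanishes at a point with a neighbour where it is positive. Raising its value there to a small $t>0$ and renormalising lowers $\widetilde\cE$ by an amount of order $t$, while the entropy changes by only $O(t^2\log(1/t))$.

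Write $\psi\sqrt\pi=e^u$. The Euler--Lagrange equation is
\begin{equation}\label{eqEL}
G(x):=\sum_{y\sim x}e^{u(y)-u(x)}=U(x)-\alpha\big(2u(x)-H(x)\big)+\text{const},
\end{equation}
where $U(x)=\sum_{y\sim x}e^{(H(y)-H(x))/2}$. Assumption \ref{ass} gives $\Lip U\le qe^{b/2}(1+b)$.

Choose $x\sim x'$ with $u(x)-u(x')=z:=\Lip u$, and let $i$ be the site where they differ. For a move $m$ at any other site, $u(x^m)-u(x'^m)\le z$. So this move contributes at least as much to $G(x')$ as to $G(x)$. Let $Z$ be the sum of $e^u$ over the $q$ configurations that agree with $x$ outside $i$. The moves at $i$ contribute
\[Z\big(e^{-u(x')}-e^{-u(x)}\big)\ge e^z-e^{-z}\ge2z\]
to $G(x')-G(x)$. On the other hand, \eqref{eqEL} bounds this difference by $\Lip U+z+b$. Thus $z\le\Lip U+b$, and $\Lip(\log\psi^2)\le2z+b\le R_0$.
\end{proof}

\subsection{A criterion in terms of small tilts}
\begin{proposition}\label{propcrit}
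Suppose that there is $\delta_0>0$ such that
\begin{equation}\label{eqcrit}
\Lip(\Phi_Tg)\le\tfrac12\Lip g\quad\text{whenever }\Lip g\le\delta_0.
\end{equation}
Then $\CLS\le C(q,b,T,\delta_0)$.
\end{proposition}

\begin{proof}
Let $V:\Omega\to\R$ have $\Lip V\le\delta_0/2$. The functions $g$ with $\Lip g\le2\Lip V$, taken modulo constants, form a compact convex set. The map $g\mapsto V+\Phi_Tg$ preserves this set. By Brouwer's theorem, we can choose $g=g_V$ and $\lambda(V)\in\R$ with
\begin{equation}\label{eqfix}
g+\lambda(V)=V+\Phi_Tg,\qquad\Lip g\le2\Lip V.
\end{equation}
Let $\alpha=\min(1/10,\delta_0/(2R_0))$ and $\Gamma(V)=\alpha\log\pi(e^{V/\alpha})$. We claim that
\begin{equation}\label{eqlam}
\lambda(V)\le\Gamma(V).
\end{equation}

Set $V'=\alpha(2g-V)$, so that $\Lip V'\le\frac12\Lip V$, and let $g'=g_{V'}$. Consider the Markov kernel $Q(x,y)=S_T(x,y)e^{g(y)-\Phi_Tg(x)}$. It is reversible for the probability measure $\nu$ proportional to $e^{g+\Phi_Tg}\pi$. By \eqref{eqfix}, $\nu$ is also proportional to $e^{V'/\alpha}\pi$. Jensen's inequality gives $\Phi_Tg'-\Phi_Tg\ge Q(g'-g)$. Subtracting the two equations \eqref{eqfix} and integrating against $\nu$, we obtain
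\[\lambda(V')-\lambda(V)\ge\nu(V'-V).\]
A second use of Jensen's inequality gives
\[\Gamma(V)-\Gamma(V')=\alpha\log\nu\big(e^{(V-V')/\alpha}\big)\ge\nu(V-V').\]
Adding these shows that $\lambda-\Gamma$ does not decrease when $V$ is replaced by $V'$. Evaluating \eqref{eqfix} at a maximum of $g$ gives $\lambda(V)\le\max V$, and therefore $\lambda(V)-\Gamma(V)\le N\Lip V$. This upper bound tends to zero when we iterate $V\mapsto V'$, which proves \eqref{eqlam}.

Now let $f=\psi^2$ be a regular density, and let $\mu=f\pi$. For any positive function $w$,
\[\Big(\frac{\psi(x)^2}{w(x)}-\frac{\psi(y)^2}{w(y)}\Big)(w(x)-w(y))\le(\psi(x)-\psi(y))^2.\]
By reversibility, $\mu(Lw/w)\ge-\cE(\psi)$. Taking $w=S_te^g$ and integrating over $t$ gives $\mu(g-\Phi_Tg)\le T\cE(\psi)$ for every $g$. Apply this to $g_V$ with $V=\alpha\log f$. Since $\Gamma(V)=0$,
\[\alpha\Ent f=\mu(V)=\lambda(V)+\mu(g_V-\Phi_Tg_V)\le T\cE(\sqrt f).\]
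The result follows from Lemma \ref{lemreg}.
\end{proof}

\subsection{Controlled pairs}
Fix a function $g$, a time horizon $\theta>0$, and $x\sim y$. Write $g_t=\Phi_tg$ and $\delta=\delta(\theta)=\max_{t\le\theta}\Lip g_t$.

A \emph{controlled pair} is a process $(X_t,Y_t)_{t\le\theta}$ started at $(x,y)$ and carried by a finite-state Markov jump process with time-dependent rates. Each component makes at most one move at a time. In every state of the process, the components make the move $m$ at the rates
\[c_m(X_t)e^{u_m}\quad\text{and}\quad c_m(Y_t)e^{u_m},\qquad\text{where }u_m=\nabla_mg_{\theta-t}(X_t).\]
Both components use the same $u_m$, and $|u_m|\le\delta$.

The \emph{basic pair} makes each move jointly at the smaller of the two rates, and in one component alone at the remaining rate. By \eqref{eqK}, it satisfies
\begin{equation}\label{eqbasic}
\E d(X_t,Y_t)\le\exp(Ke^\delta t).
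\end{equation}

\begin{lemma}\label{lemcontrol}
Every controlled pair satisfies
\begin{equation}\label{eqcontrol}
g_\theta(x)-g_\theta(y)\le\Lip g\cdot\E d(X_\theta,Y_\theta)+K\delta^2e^\delta\int_0^\theta\E d(X_t,Y_t)\,dt.
\end{equation}
Moreover, there are constants $\delta_1,t_0>0$ such that
\begin{enumerate}
\item[(a)] if $\Lip g\le\delta_1$, then $\delta(T)\le2e^{3KT}\Lip g$;
\item[(b)] if $\Lip g\le R_0$, then $\delta(t_0)\le2\Lip g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_tg_t=\sum_mc_m(e^{\nabla_mg_t}-1)$. Let $\ell(u)=ue^u-e^u+1$. This is the maximum of $e^uw-e^w+1$ over $w$, attained at $w=u$, and $0\le\ell(u)\le u^2e^{|u|}$. With $w_m=\nabla_mg_{\theta-t}(Y_t)$,
\[\frac{d}{dt}\E g_{\theta-t}(Y_t)=\E\sum_mc_m(Y_t)(e^{u_m}w_m-e^{w_m}+1)\le\E\sum_mc_m(Y_t)\ell(u_m).\]
The same formula holds for $X$, with equality. Subtracting, integrating and using \eqref{eqK} gives \eqref{eqcontrol}.

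Apply \eqref{eqcontrol} to the basic pair, for all neighbours and all horizons up to $\theta$. This gives
\begin{equation}\label{eqboot}
\delta\le\big(\Lip g+K\theta\delta^2e^\delta\big)\exp(K\theta e^\delta).
\end{equation}
We may assume that $\Lip g>0$. Let $B=2e^{3KT}$ and $\delta_1<\min(1/B,1/(3KTB^2))$. Suppose that $\Lip g\le\delta_1$, $\theta\le T$ and $\delta(\theta)\le B\Lip g$. Then \eqref{eqboot} gives $\delta(\theta)<B\Lip g$. Since $\delta(\theta)$ is continuous and $\delta(0)=\Lip g$, this proves (a). The same argument proves (b), if $(1+4Kt_0R_0e^{2R_0})\exp(Kt_0e^{2R_0})<2$.
\end{proof}

\subsection{The dimension-free bounds}
Take $\theta=T$. It suffices to prove the following statement.
\begin{quote}
$(*)$ If $\delta$ is below a sufficiently small constant, then for all $x\sim y$ there is a controlled pair with $\E d(X_T,Y_T)\le1/4$ and $\E d(X_t,Y_t)\le C$ for $t\le T$.
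\end{quote}
Indeed, Lemma \ref{lemcontrol} then gives $\Lip(\Phi_Tg)\le\frac14\Lip g+C(\Lip g)^2$ when $\Lip g$ is small, and Proposition \ref{propcrit} applies. We assume that $\delta\le1$, so that $e^{u_m}\le3$ and $|e^{u_m}-1|\le2\delta$.

\begin{proof}[Proof of Theorem \ref{thmMarkov}]
Let $x$ and $y$ differ at $i_0$, and let $B_r$ be the ball of radius $r$ around $i_0$ in the interaction graph. Let $(\bar X,\bar Y)$ be the untilted pair of Lemma \ref{lemcont}, and let $D_t$ be its set of disagreements.

\emph{Step 1: choice of an annulus.} Call a jump of $(\bar X,\bar Y)$ \emph{unmatched} if exactly one component moves, or if the two make different moves. Let $n_1$ be the number of jumps up to time $T$ at which a component moves at a site of disagreement. Then $\E n_1\le2\int_0^T\E|D_t|\,dt$. Each of these jumps lowers $|D_t|$ by at most two. No other jump lowers it, and every other unmatched jump raises it. So there are at most $|D_T|+3n_1$ unmatched jumps. By \eqref{eqref},
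\begin{equation}\label{eqbudget}
\E[\text{number of unmatched jumps up to time }T]+\int_0^T\E|D_t|\,dt\le C_2:=M+7MT.
\end{equation}

Let $\epsilon>0$, to be chosen later. Define $r_1=1$, and choose each $r_{l+1}>r_l$ so that
\begin{equation}\label{eqradii}
(\Delta+1)^{r_l+1}\frac{(KT)^{r_{l+1}-r_l}}{(r_{l+1}-r_l)!}\le\epsilon.
\end{equation}
Each site lies in at most two of the annuli $B_{r_{l+1}}\setminus B_{r_l-1}$. By \eqref{eqbudget}, there is $l\le\lceil2C_2/\epsilon\rceil$ for which the annulus $\cA$ satisfies
\begin{equation}\label{eqannulus}
\int_0^T\E\big(\nu_t+|D_t\cap\cA|\big)\,dt\le\epsilon.
\end{equation}
Here $\nu_t$ is the rate of unmatched jumps at which $\bar X$ moves in $\cA$. Write $r=r_l$ and $R=r_{l+1}$. These radii are bounded in terms of $\epsilon$ and the parameters of the theorem.

\emph{Step 2: construction of $X$.} We use the following device twice. Suppose that a process proposes at most one move at each jump, and proposes $m$ at rate $\gamma_m$. A new component \emph{follows the proposals with rates $\tilde c_m$} if it accepts a proposal $m$ with probability $\min(1,\tilde c_m/\gamma_m)$, and also makes the move $m$ on its own at rate $(\tilde c_m-\gamma_m)_+$. It then makes this move at total rate $\tilde c_m$. Rejections of $m$ and unproposed moves $m$ occur at total rate $|\tilde c_m-\gamma_m|$.

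Let $X$ follow the moves of $\bar X$ in $B_R$, with rates $c_m(X)e^{u_m}$. There are no proposals outside $B_R$, so there $X$ moves on its own. For $v\in B_R$, \eqref{eqA} gives
\[\frac{d}{dt}\PP(X_v\ne\bar X_v)\le2\delta+\sum_wA_{vw}\PP(X_w\ne\bar X_w).\]
Suppose that $v$ is at distance at least $n$ from the complement of $B_R$. By induction on $n$, we have $\PP(X_v\ne\bar X_v)\le2\delta te^{Kt}+(Kt)^n/n!$ at time $t$. Let $\xi_t$ be the number of sites in $B_{r+1}$ where $X_t$ and $\bar X_t$ differ. By \eqref{eqradii},
\begin{equation}\label{eqxi}
\E\xi_t\le\epsilon+2\delta Te^{KT}(\Delta+1)^{r+1}.
\end{equation}

\emph{Step 3: construction of $Y$.} Let $Z_t$ be equal to $\bar Y_t$ on $B_r$, and to $X_t$ elsewhere. Then $Z_0=y$ and $d(X_t,Z_t)\le|D_t|+\xi_t$. We propose all the moves of $Z$, except for those that $X$ makes outside $B_r$ at an unmatched jump. The omitted moves lie in $\cA$, and occur at rate at most $\nu_t$. Omitting them ensures that at most one move is proposed at each jump. Let $\gamma_m$ be the proposal rates, and let $Y$ follow these proposals with rates $c_m(Y)e^{u_m}$. Then $(X,Y)$ is a controlled pair.

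Let $\zeta_t$ be the number of sites at distance $r$ or $r+1$ from $i_0$ where $X_t$ and $\bar Y_t$ differ. Then $\zeta_t\le|D_t\cap\cA|+\xi_t$. For moves in $B_r$, we have $\gamma_m=c_m(\bar Y)$, and $c_m(Z)$ differs from this only because of spins at distance $r+1$. For moves outside $B_r$, the rate $\gamma_m$ is $c_m(X)e^{u_m}$ minus the rate of omissions, and $c_m(Z)$ differs from $c_m(X)$ only because of spins at distance $r$. By \eqref{eqA},
\[\sum_m|c_m(Z)e^{u_m}-\gamma_m|\le\nu_t+3K\zeta_t+2\delta|B_r|.\]
The distance $d(Y,Z)$ can increase only through a rejection, an unproposed move of $Y$, or an omitted move, and each of these adds at most one. Using \eqref{eqK}, we obtain
\[\frac{d}{dt}\E d(Y_t,Z_t)\le3K\,\E d(Y_t,Z_t)+\E\big(2\nu_t+3K\zeta_t\big)+2\delta|B_r|.\]
Gr\"onwall's inequality, together with \eqref{eqref}, \eqref{eqannulus} and \eqref{eqxi}, gives
\[\E d(X_t,Y_t)\le Me^{-\gamma t}+C_3\big(\epsilon+\delta(\Delta+1)^{r+1}\big)\quad\text{for }t\le T,\]
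where $C_3$ depends only on $K$ and $T$. Take $\epsilon=1/(16C_3)$. This fixes a bound on $r$, and $(*)$ follows for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMono}]
We use the basic pair, so \eqref{eqbasic} gives the second bound in $(*)$. The configurations $x$ and $y$ are ordered. The basic pair preserves this order, because $\pi$ is monotone and the factors $e^{u_m}$ are common to both components. Let $w_0(x)=\sum_jx_j$ and $w_t=S_tw_0$. Then
\[\E d(X_T,Y_T)=|\E(w_0(X_T)-w_0(Y_T))|,\]
and \eqref{eqdecay} gives $\Lip w_t\le M$ and $\Lip w_T\le1/8$.

We first bound the second differences of $w_t$. Write $\partial_iF$ for the difference of $F$ between $x_i=1$ and $x_i=0$. Let $\sigma_i$ be the operator that flips the $i$th argument, and let $p_j=p_j(1|\cdot)$. We have $LF=\sum_j(p_j-x_j)\partial_jF$ and $\partial_i(FG)=F\,\partial_iG+\partial_iF\,\sigma_iG$. Therefore
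\[\partial_iLF=(L-1)\partial_iF+\sum_j\partial_ip_j\,\sigma_i\partial_jF.\]
For $v\ne i$, apply $\partial_v$ to this identity. Writing $W_{iv}=\|\partial_i\partial_vw_t\|_\infty$, we get
\[\Big\|\Big(\frac{d}{dt}-L+2\Big)\partial_i\partial_vw_t\Big\|_\infty\le\sum_j\big(A_{vj}W_{ij}+A_{ij}W_{jv}+M\|\partial_i\partial_vp_j\|_\infty\big).\]
Since $p_j=\varsigma(\partial_jH)$, we have $\|\partial_i\partial_vp_j\|_\infty\le a_{ij}a_{vj}+\|\partial_i\partial_v\partial_jH\|_\infty$. By \eqref{eqthird}, the sum of these terms over $j$ and $v$ is at most $b^2+b$. Let $W(t)=\max_i\sum_vW_{iv}$, so that $W(0)=0$. Duhamel's formula gives
\[W(t)\le\int_0^t\big(2KW(s)+M(b^2+b)\big)\,ds.\]
Hence $W(t)\le C$ for $t\le T$.

Set $G_m=c_m\nabla_mw_{T-t}$. By the last bound and \eqref{eqK}, $\sum_m|G_m(z)-G_m(z')|\le Cd(z,z')$ for all $z,z'\in\Omega$. Consequently,
\[\Big|\frac{d}{dt}\E\big(w_{T-t}(X_t)-w_{T-t}(Y_t)\big)\Big|
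=\Big|\E\sum_m(e^{u_m}-1)\big(G_m(X_t)-G_m(Y_t)\big)\Big|\le C\delta.\]
Integrating gives $\E d(X_T,Y_T)\le1/8+C\delta$, which proves $(*)$.
\end{proof}

\subsection{The general bound}
Without a Markovian coupling, we do not know how to prove \eqref{eqcrit}. We instead let the dynamics run untilted for time $T$, and use the nonlinear semigroup only for the short time $t_0$. We first need to know that the Dirichlet form does not grow too fast.

\begin{lemma}\label{lemfisher}
For $f>0$ and $t\ge0$, we have $\cE(\sqrt{S_tf})\le e^{Ct}\cE(\sqrt f)$, where $C=C(b)$.
\end{lemma}

\begin{proof}
Let $\Var_v$ be the conditional variance given all the spins other than $v$, and let $\cE_v(f)=\pi(\Var_v\sqrt f)$. Then $\cE(\sqrt f)=\sum_v\cE_v(f)$. Each $\cE_v$ is convex, because $(y,z)\mapsto(\sqrt y-\sqrt z)^2$ is convex. We claim that
\begin{equation}\label{eqsweep}
\cE_v(E_wf)\le\cE_v(f)+Ca_{vw}\big(\cE_v(f)+\cE_w(f)\big).
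\end{equation}
Given this, convexity yields $\cE(\sqrt{Pf})\le(1+C/N)\cE(\sqrt f)$. The lemma then follows by averaging over a Poisson number of steps.

For $w=v$, the left-hand side of \eqref{eqsweep} is zero. Otherwise, condition on all the spins except $v$ and $w$. Let $\nu(s,z)$ be the conditional law of these two spins, and write $a=a_{vw}$ and $\psi=\sqrt f$. Let $\|\cdot\|_s$ be the norm of $L^2(\nu(\cdot|s))$. Then $\sqrt{E_wf}$ is the function $G(s)=\|\psi(s,\cdot)\|_s$.

Fix $s$ and $s'$, and write $\phi=\psi(s',\cdot)$. Since $|\nu(z|s)-\nu(z|s')|\le e^ba\,\nu(z|s')$, the Cauchy--Schwarz inequality gives
\[\big|\|\phi\|_s^2-G(s')^2\big|=\Big|\sum_z\big(\nu(z|s)-\nu(z|s')\big)\big(\phi(z)^2-G(s')^2\big)\Big|\le2e^ba\,G(s')\|\phi-G(s')\|_{s'}.\]
Also, $\|\phi-G(s')\|_{s'}^2\le2\Var_{\nu(\cdot|s')}\phi$. By the triangle inequality,
\[|G(s)-G(s')|\le\|\psi(s,\cdot)-\phi\|_s+Ca\big(\Var_{\nu(\cdot|s')}\phi\big)^{1/2},\]
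and hence
\[(G(s)-G(s'))^2\le(1+a)\|\psi(s,\cdot)-\psi(s',\cdot)\|_s^2+Ca\Var_{\nu(\cdot|s')}\psi(s',\cdot).\]
Multiply by $\frac12\sum_z\nu(z)\nu(s|z)\nu(s'|z)$, and sum over $s$ and $s'$. This weight is at most $\frac12e^a\nu(s)\nu(s'|z')$ for every $z'$, and its sum over $s$ is $\frac12\nu(s')$. We obtain
\[\nu(\Var_vG)\le(1+a)e^a\,\nu(\Var_v\psi)+Ca\,\nu(\Var_w\psi).\]
Averaging over the other spins proves \eqref{eqsweep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmGen}]
Let $f$ be a regular density, and let $\mu=f\pi$. For $\delta>0$, define the entropy up to scale $\delta$ by
\[J_\delta(\mu)=\max\{\mu(g)-\log\pi(e^g):\Lip g\le\delta\}.\]
Taking $g=\log f$ shows that $\Ent f\le J_{R_0}(\mu)$.

\emph{Step 1: the dynamics shifts the scale.} By Jensen's inequality, $\pi(e^{S_Tg})\le\pi(e^g)$. By \eqref{eqdecay}, $\Lip(S_Tg)\le\frac18\Lip g$. Hence
\begin{equation}\label{eqshift}
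J_{2\delta}(\mu S_T)\le J_{\delta/4}(\mu).
\end{equation}

\emph{Step 2: undoing the dynamics in a short time.} We claim that for $\delta\le R_0$,
\begin{equation}\label{equndo}
J_\delta(\mu)\le J_{2\delta}(\mu S_T)+C\cE(\sqrt f).
\end{equation}
Let $g$ attain $J_\delta(\mu)$, and let $g_s=\Phi_sg$ for $s\le t_0$. Then $\pi(e^{g_s})=\pi(e^g)$, and $\Lip g_s\le2\delta$ by Lemma \ref{lemcontrol}(b). Set $\beta=T/t_0$, $f_s=S_{\beta s}f$ and $F(s)=\pi(f_sg_s)$. By reversibility, $F(t_0)=(\mu S_T)(g_{t_0})$. So it suffices to bound $F(0)-F(t_0)$. We have
\[F'(s)=\pi\Big(f_s\sum_mc_m\big(\beta\nabla_mg_s+e^{\nabla_mg_s}-1\big)\Big).\]
Consider an unordered pair of neighbours $x$ and $y=x^m$, and let $u=g_s(y)-g_s(x)$. Its contribution to $F'(s)$ is $\pi(x)c_m(x)$ times
\[(\beta+1)(f_s(x)-f_s(y))u+f_s(x)(e^u-1-u)+f_s(y)(e^{-u}-1+u).\]
Since $|u|\le2R_0$, the last two terms add up to at least $\frac12e^{-2R_0}(f_s(x)+f_s(y))u^2$. Minimising the resulting quadratic in $u$, we see that the expression is at least
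\[-C\frac{(f_s(x)-f_s(y))^2}{f_s(x)+f_s(y)}\ge-2C\big(\sqrt{f_s(x)}-\sqrt{f_s(y)}\big)^2.\]
Thus $F'(s)\ge-C\cE(\sqrt{f_s})$, and \eqref{equndo} follows from Lemma \ref{lemfisher}.

\emph{Step 3: the smallest scale.} Let $\Lip g\le1/N$, and normalise $g$ so that $\pi(e^g)=1$. Then $|g|\le1$, and so $e^g-1-g\ge g^2/3$. It follows that
\[\mu(g)=\pi\big((f-1)g-(e^g-1-g)\big)\le\pi\Big(\min\big\{|f-1|,\tfrac34(f-1)^2\big\}\Big)\le7\pi\big((\sqrt f-1)^2\big).\]
The right-hand side is at most $14\Var_\pi\sqrt f$. By \eqref{eqdecay}, $J_{1/N}(\mu)\le C\cE(\sqrt f)$.

Together, \eqref{eqshift} and \eqref{equndo} give $J_\delta(\mu)\le J_{\delta/4}(\mu)+C\cE(\sqrt f)$ for $\delta\le R_0$. Apply this $\lceil\log_4(R_0N)\rceil$ times, starting from $\delta=R_0$, and then use Step 3. We obtain $\Ent f\le C\log N\cdot\cE(\sqrt f)$. Lemma \ref{lemreg} completes the proof.
\end{proof}

\end{document}
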